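# THE CONVERGENCE DOMAINS OF NEWTON'S METHOD AND SECANT-LIKE METHODS FOR CONVEX CONSERVATIVE PROBLEMS BELOW THE SECOND EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $x''+\phi(t,x)=0$, $x(0)=x(1)=0$, where $\phi$ is convex in $x$ and its slopes lie in a compact interval below the second eigenvalue $4\pi^2$. If the problem is solvable, then the undamped Newton method converges from every starting function at which the linearization is invertible. The residuals decay at a geometric rate that depends only on the interval. If there are exactly two solutions, their convergence domains are exactly the two sides of the critical set. In that case the secant-like method with parameter $\lambda$ converges whenever its first step is defined and its initial data are bounded by a constant, depending on the problem, times $1/(1-\lambda)$. The results follow from theorems in Banach spaces. These also cover finite differences, and Dirichlet problems in any dimension for a shorter range of slopes that still crosses the first eigenvalue. Examples show that $4\pi^2$ cannot be raised, that the order $1/(1-\lambda)$ is optimal in the Banach space theorem, and that slopes below the second eigenvalue do not suffice in dimension three.

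2020 *Mathematics Subject Classification*: 65J15, 65H10, 34B15, 35J61.

*Key words and phrases*: Secant-like methods, Newton's method, Global convergence, Divided difference, Conservative problem, Ambrosetti–Prodi problem.

## 1. INTRODUCTION

Let $\mathcal X$ be a real Banach space and let $\mathcal Y=L^1(T,m)$, ordered pointwise, where $m$ is a nonzero finite measure. For $f\in\mathcal Y$ and $w\in L^\infty(T,m)$ we write $f^\pm=\max\{\pm f,0\}$ and $\langle w,f\rangle=\int wf\,dm$. We study the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathcal X\to\mathcal Y$ is continuous, and the secant-like method

$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad B_n=[y_n,x_n;F],\qquad x_{n+1}=x_n-B_n^{-1}F(x_n), \tag{1.2}$$

with $\lambda\in[0,1]$ and starting points $x_{-1},x_0$. The choice $\lambda=0$ gives the secant method, and $\lambda=1$ gives Newton's method. We write $F'(x)$ for $[x,x;F]$ even when $F$ is not differentiable. If an iterate solves (1.1), the sequence is continued as a constant.

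The set of starting points from which (1.2) converges has been estimated by a series of semilocal theorems [3, 12, 13, 14]. Their criteria require a small first step, however close $\lambda$ is to $1$. A principal application is the conservative problem

$$x''+\phi(t,x)=0,\qquad x(0)=x(1)=0. \tag{1.3}$$

For convex $\phi$ this problem typically has a stable lower solution and an unstable upper one. Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [3] treat $\phi=e^x$, and they observe that their results guarantee convergence only to the small solution. Their paper suggests two questions. What are the true convergence domains of the two solutions? How do these domains depend on $\lambda$?

Suppose that $\phi(t,\cdot)$ is convex with slopes in $[a,b]$, where $b<4\pi^2$, and that (1.3) has exactly two solutions. Let $\nu(x)$ be the first Dirichlet eigenvalue of $-d^2/dt^2-\phi_x(t,x(t))$. We prove that Newton's method

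- converges to the lower solution if $\nu(x_0)>0$;
- converges to the upper solution if $\nu(x_0)<0$;
- is undefined if $\nu(x_0)=0$.

No smallness, smoothness or damping is needed. This is an analogue in function space of Cayley's theorem [8], by which the basins of the two roots of a quadratic are two half-planes. For $\lambda<1$ we prove the corresponding convergence for initial data up to the order $1/(1-\lambda)$.

The hypothesis on $\phi$ is essentially that of Ambrosetti and Prodi [1] and Manes and Micheletti [16]. For strictly convex $\phi$ whose slopes cross the first eigenvalue, it makes the operator a global fold [5, 7]. Cal Neto and Tomei [6] use this geometry to compute both solutions by a Lyapunov–Schmidt reduction with continuation. Unstable solutions are also computed by mountain pass algorithms [9] and by Newton's method with step control [2].

For the undamped method, the known global theorems for convex operators are those of Baluev [4] and Kalaba [15] and their extensions [19, Section 13.3], [20]. They produce monotone sequences, and for (1.3) they give convergence when $\nu(x_0)>0$. When $\nu(x_0)<0$ the Green function of the linearization changes sign, and we know of no earlier global result. We shall see that the single number $x_n(1/2)$ is nevertheless monotone, and that it controls the whole iterate.

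We use the following conditions.

**($\mathcal H_1$)** For all $x,y\in\mathcal X$ there is a bounded linear operator $[y,x;F]:\mathcal X\to\mathcal Y$ with
$$[y,x;F](y-x)=F(y)-F(x).$$

**($\mathcal H_2$)** There is $M\ge0$ such that, for all $v,x,y\in\mathcal X$,
$$\big\|\big(F(v)-F(x)-[y,x;F](v-x)\big)^-\big\|\le M\|y-x\|.$$

**($\mathcal H_3$)** There are $\psi\in\mathcal X^*$ with $\|\psi\|\le1$, $\kappa\in(0,1]$ and $S>0$ with the following property. To each $B=[y,x;F]$ there correspond a function $w_B$ and a number $s_B$ such that
$$\kappa\le w_B\le1,\qquad |s_B|\le S,\qquad \langle w_B,Bu\rangle=s_B\,\psi(u)\quad\text{for all }u\in\mathcal X.$$

**($\mathcal H_4$)** Each such $B$ with $s_B\ne0$ is invertible, and there is $C>0$ such that, for all such $B$ (invertible or not) and all $u\in\mathcal X$,
$$\|u\|\le C\big(\|Bu\|+|\psi(u)|\big).$$

We call these the **($\mathcal H$)** conditions. For $y=x$, ($\mathcal H_2$) says that $F$ is order-convex. Condition ($\mathcal H_3$) asks that one row of $B^{-1}$ have a single sign, and this sign may depend on $B$. The ($\mathcal H$) conditions are structural, and are neither weaker nor stronger than the Lipschitz conditions of [3].

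Three ingredients have antecedents elsewhere. Singling out a solution by a linear functional is in the spirit of Mangasarian's treatment of complementarity problems [17]. The product of residual and slope in Lemma 2.1 comes from Radzik's analysis of the scalar Newton method [21]. The rank-one splitting in Lemma 3.1 is familiar from the theory of Markov chains [18].

Section 2 contains the convergence analysis under the ($\mathcal H$) conditions. In Section 3 we verify them for (1.3), for its discretization and for elliptic problems. Section 4 treats $\phi=e^x$ and gives three examples on sharpness.

## 2. GLOBAL CONVERGENCE OF NEWTON'S METHOD AND CONVERGENCE OF SECANT-LIKE METHODS

We begin with a result on scalar sequences.

**Lemma 2.1.** *Let $\kappa\in(0,1]$ and $N=\lceil4\kappa^{-3}\rceil$. Let $R_n,s_n,d_n$, $n=1,2,\dots$, be finite or infinite sequences of positive numbers. Suppose that $s_1\le S$, $\sum d_n\le D$ and*

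$$\kappa R_n\le s_nd_n,\qquad s_n(d_k+\dots+d_n)\le R_k\quad(k\le n). \tag{2.1}$$

*Then $R_n\le\kappa^{-2}SD\,2^{-\lfloor(n-1)/N\rfloor}$.*

*Proof.* For $k\le n$, (2.1) gives $\kappa R_n\le R_k$ and $s_nd_k\le R_k\le s_kd_k/\kappa$. Hence

$$R_n\le R_k/\kappa,\qquad s_n\le s_k/\kappa. \tag{2.2}$$

For $k\le j\le n$ it follows that $d_j\ge\kappa R_j/s_j\ge\kappa^3R_n/s_k$. Put $P_n=s_nR_n$. The second inequality in (2.1) now gives
$$(n-k+1)\kappa^3P_n\le P_k,$$
so that $P_{k+N}\le P_k/4$. Together with (2.2), this yields $P_n\le\kappa^{-2}4^{-\lfloor(n-1)/N\rfloor}P_1$. Finally, $P_1\le S^2D/\kappa$ and $\kappa R_n^2\le P_nd_n\le P_nD$. ∎

For the rest of this section we assume the ($\mathcal H$) conditions. If $s_B=0$, then $w_B$ annihilates the range of $B$. Thus $B$ is invertible if and only if $s_B\ne0$. In that case $s_B$ has the sign of $\psi(B^{-1}1)$. We set

$$s(x)=s_{F'(x)},\qquad \mathcal X_\pm=\{x:\pm s(x)>0\},\qquad \Gamma=C(1+S/\kappa).$$

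**Lemma 2.2.** *Let $B=[y,x;F]$ and $\varepsilon=M\|y-x\|$. For every $v\in\mathcal X$,*

$$\langle w_B,F(x)\rangle+s_B\,\psi(v-x)\le\langle w_B,F(v)\rangle+\varepsilon. \tag{2.3}$$

*If $B$ is invertible and $\hat x=x-B^{-1}F(x)$, then*

$$s_B\,\psi(x-\hat x)=\langle w_B,F(x)\rangle, \tag{2.4}$$
$$s_B\,\psi(v-\hat x)\le\langle w_B,F(v)\rangle+\varepsilon, \tag{2.5}$$
$$\|F(\hat x)^-\|\le\varepsilon. \tag{2.6}$$

*Proof.* Since $0\le w_B\le1$, condition ($\mathcal H_2$) gives
$$\langle w_B,F(v)-F(x)-B(v-x)\rangle\ge-\varepsilon.$$
By ($\mathcal H_3$), this is (2.3). Identity (2.4) is ($\mathcal H_3$) with $u=x-\hat x$, and (2.5) follows from (2.3) and (2.4). Estimate (2.6) is ($\mathcal H_2$) with $v=\hat x$. ∎

We call $z$ a *strict supersolution* if $F(z)\le0$ and $F(z)\ne0$.

**Lemma 2.3.** (a) *If (1.1) has exactly two solutions, then their midpoint is a strict supersolution.*

(b) *If $z$ is a strict supersolution, then every solution $x^\star$ satisfies $s(x^\star)\,\psi(x^\star-z)>0$. Moreover, each of $\mathcal X_+$ and $\mathcal X_-$ contains at most one solution.*

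*Proof.* (a) Let $z$ be the midpoint. By ($\mathcal H_2$), both solutions $v$ satisfy $0\ge F(z)+F'(z)(v-z)$. Adding the two inequalities gives $F(z)\le0$. The point $z$ is not a solution, since there are only two.

(b) Apply (2.3) with $x=y=x^\star$. For $v=z$ we get
$$s(x^\star)\psi(x^\star-z)\ge\kappa\|F(z)\|>0.$$
For a solution $v$ we get $s(x^\star)\psi(v-x^\star)\le0$. If $s(v)$ and $s(x^\star)$ have the same sign, exchanging the two solutions shows that $\psi(v-x^\star)=0$. Since also $[v,x^\star;F](v-x^\star)=0$, condition ($\mathcal H_4$) gives $v=x^\star$. ∎

We denote the solution in $\mathcal X_\pm$, when there is one, by $x^\star_\pm$. The next theorem determines the convergence domains of Newton's method.

**Theorem 2.4.** *Suppose that the ($\mathcal H$) conditions hold and that $F(z)\le0$ for some $z$, which may be a solution. Let $\lambda=1$ and let $F'(x_0)$ be invertible. Then the sequence $\{x_n\}$ is well defined and converges to a solution $x^\star$ of (1.1). For $n\ge1$, the numbers $\psi(x_n)$ are nonincreasing if $x_0\in\mathcal X_+$ and nondecreasing if $x_0\in\mathcal X_-$, and*

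$$\|x_n-x^\star\|\le\Gamma\,|\psi(x_n-x^\star)|, \tag{2.7}$$

$$\|F(x_n)\|\le\kappa^{-2}S\,\|x_1-x^\star\|\;2^{-\lfloor(n-1)/N\rfloor},\qquad N=\lceil4\kappa^{-3}\rceil. \tag{2.8}$$

*Furthermore, if $z$ is a strict supersolution, then $x^\star=x^\star_+$ for every $x_0\in\mathcal X_+$, and $x^\star=x^\star_-$ for every $x_0\in\mathcal X_-$.*

*Proof.* We use the notation

$$\begin{gathered}w_n=w_{B_n},\quad s_n=s_{B_n},\quad R_n=\|F(x_n)\|,\quad \zeta=\|F(z)\|,\\ \theta_n=\psi(x_n-z),\qquad d_n=\theta_n-\theta_{n+1}.\end{gathered} \tag{2.9}$$

Replacing $\psi$ by $-\psi$ if necessary, we may assume that $s_0>0$. In Lemma 2.2 we have $\varepsilon=0$. By (2.5) with $v=z$ and by (2.6), we have $\theta_1\ge0$ and $F(x_1)\ge0$.

Suppose that $n\ge1$, $\theta_n\ge0$, $F(x_n)\ge0$ and $R_n>0$. Then (2.3) with $v=z$ gives
$$s_n\theta_n\ge\kappa(R_n+\zeta)>0.$$
Hence $s_n>0$, and $x_{n+1}$ is defined. By (2.4)–(2.6),

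$$s_nd_n\ge\kappa R_n,\qquad s_n\theta_{n+1}\ge\kappa\zeta\ge0,\qquad F(x_{n+1})\ge0. \tag{2.10}$$

The induction therefore continues until a solution is reached, or forever. In both cases $\theta_1\ge\theta_2\ge\dots\ge0$. By ($\mathcal H_4$) and (2.10),
$$R_n\le Sd_n/\kappa,\qquad \|x_{n+1}-x_n\|\le C(R_n+d_n)\le\Gamma d_n.$$
Since $\sum_{n\ge1} d_n\le\theta_1$, the sequence converges to a solution $x^\star$, and (2.7) holds.

For $1\le k\le n$, inequality (2.5) with $v=x_k$ gives $s_n(d_k+\dots+d_n)\le R_k$. Lemma 2.1, applied to the indices with $R_n>0$ and with $D=\|x_1-x^\star\|$, proves (2.8).

Finally, $\psi(x^\star-z)\ge0$. If $\zeta>0$, Lemma 2.3 shows that $x^\star=x_+^\star$. ∎

For $\lambda<1$ the residuals may change sign, and $\psi(x_n)$ need not be monotone. We bound the total loss of monotonicity and the length of the orbit in a single induction.

**Theorem 2.5.** *Suppose that the ($\mathcal H$) conditions hold and that $z$ is a strict supersolution. Let $\lambda\in[0,1]$, let $B_0$ be invertible, and set*
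$$c=\|x_0-x_{-1}\|,\qquad\eta=\|B_0^{-1}F(x_0)\|,\qquad\Lambda=c+\eta+\|x_0-z\|,\qquad K=1+4\Gamma.$$
*Suppose that*

$$4MK\,(1-\lambda)\,\Lambda\le\kappa\,\|F(z)\|. \tag{2.11}$$

*Then the sequence $\{x_n\}$ generated by (1.2) is well defined, the operators $B_n^{-1}$ are uniformly bounded, and $\sum_{n\ge0}\|x_n-x_{n-1}\|\le K\Lambda$. The sequence converges to $x^\star_+$ if $s_{B_0}>0$, and to $x^\star_-$ if $s_{B_0}<0$.*

*Proof.* We keep the notation (2.9), assume that $s_0>0$, and put
$$\varepsilon_n=M\|y_n-x_n\|=M(1-\lambda)\|x_n-x_{n-1}\|.$$
We prove by induction on $n\ge1$ that $x_1,\dots,x_n$ are defined and that

$$0<\theta_j\le2\Lambda\quad(1\le j\le n),\qquad\sum_{j=0}^n\|x_j-x_{j-1}\|\le K\Lambda. \tag{2.12}$$

By (2.11), $\varepsilon_0\le\kappa\zeta/4$. Thus (2.5) with $v=z$ gives $s_0\theta_1\ge3\kappa\zeta/4$. Also $\theta_1\le\|x_1-z\|\le\Lambda$. This proves (2.12) for $n=1$, and shows that

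$$3\kappa\zeta\le4S\Lambda. \tag{2.13}$$

Assume (2.12) for some $n$. Then (2.11) gives

$$\varepsilon_0+\dots+\varepsilon_n\le\kappa\zeta/4. \tag{2.14}$$

Let $1\le j\le n$. For every $f\in\mathcal Y$ we have $\langle w_j,f\rangle\ge\kappa\|f^+\|-\|f^-\|$. Hence (2.6) implies

$$\langle w_j,F(x_j)\rangle\ge\max\{-\varepsilon_{j-1},\ \kappa R_j-2\varepsilon_{j-1}\}. \tag{2.15}$$

By (2.3) with $v=z$, it follows that $s_j\theta_j\ge\kappa\zeta-\varepsilon_j-\varepsilon_{j-1}\ge3\kappa\zeta/4$. Therefore

$$s_j\ge\frac{\kappa\zeta}{4\Lambda}. \tag{2.16}$$

In particular $x_{n+1}$ is defined. By (2.5), $s_n\theta_{n+1}\ge\kappa\zeta-\varepsilon_n$, so that $\theta_{n+1}>0$.

By (2.4) and (2.15), $d_j\ge-\varepsilon_{j-1}/s_j$. Hence (2.14) and (2.16) give $\sum_{j=1}^nd_j^-\le\Lambda$. Consequently
$$\theta_{n+1}=\theta_1-\sum_{j=1}^nd_j\le2\Lambda,\qquad \sum_{j=1}^n|d_j|=\theta_1-\theta_{n+1}+2\sum_{j=1}^nd_j^-\le3\Lambda.$$
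Using (2.4) and (2.15) again, and then ($\mathcal H_4$), we obtain

$$\kappa R_j\le S|d_j|+2\varepsilon_{j-1},\qquad \|x_{j+1}-x_j\|\le\Gamma|d_j|+\frac{2C}{\kappa}\varepsilon_{j-1}. \tag{2.17}$$

Summing and using (2.13) and (2.14), we find
$$\sum_{j=1}^n\|x_{j+1}-x_j\|\le3\Gamma\Lambda+\frac{C\zeta}{2}\le4\Gamma\Lambda.$$
Since $c+\eta\le\Lambda$, the induction is complete.

The sequence has finite length, so it converges to some $x^\star$, and $\psi(x^\star-z)\ge0$. By (2.17), $F(x^\star)=0$. By Lemma 2.3, $x^\star=x^\star_+$. Finally, ($\mathcal H_3$) gives $|\psi(u)|\le\|B_nu\|/s_n$. Thus $\|B_n^{-1}\|\le C(1+1/s_n)$, which is bounded by (2.16). ∎

**Remark 2.6.** (a) Criterion (2.11) is useful mainly for $\lambda$ near $1$, where it admits $c$ and $\eta$ of order $1/(1-\lambda)$. By contrast, criterion (2.5) of [3] forces $2M_1\eta<1$ for every $\lambda$, where $M_1$ is the center-Lipschitz constant. If $[y,x_0;F]$ is continuous in $y$, then every pair with $F'(x_0)$ invertible satisfies (2.11) for $\lambda$ close enough to $1$.

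(b) Suppose in addition that $[y,x;F]$ is Lipschitz in $y$, uniformly in $x$. The identity
$$x_{n+1}-x^\star=B_n^{-1}\big([y_n,x_n;F]-[x^\star,x_n;F]\big)(x_n-x^\star)$$
then gives $R$-order at least $(1+\sqrt5)/2$ in Theorem 2.5, and at least $2$ for $\lambda=1$.

## 3. CONSERVATIVE PROBLEMS

Let $a\in\mathbb R$ and let $b\ge a$ be bounded and measurable. We write $\phi\in\mathcal K(a,b)$ if $\phi(t,x)$ is measurable in $t$ and convex in $x$, $\phi(\cdot,0)$ is integrable, and all difference quotients of $\phi(t,\cdot)$ lie in $[a,b(t)]$. We denote the right derivative by $\phi_x$. For functions $x,y$, let $V_{y,x}(t)$ be the difference quotient of $\phi(t,\cdot)$ between $y(t)$ and $x(t)$. Where these values coincide, set $V_{y,x}(t)=\phi_x(t,x(t))$.

All our applications rest on the following lemma, in which $G$ plays the role of $(-d^2/dt^2-a)^{-1}$.

**Lemma 3.1.** *Let $G$ be a bounded injective operator on $\mathcal Y$, and let $\mathcal X=G\mathcal Y$ with the norm $\|Gf\|_{\mathcal X}=\|f\|$. Let $\phi\in\mathcal K(a,b)$ and $\beta=b-a$, and define*
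$$F(x)=-G^{-1}x-ax+\phi(\cdot,x),\qquad[y,x;F]u=-G^{-1}u+(V_{y,x}-a)u.$$
*Suppose that*

$$Gf=G_0f+\langle\rho,f\rangle\,e,\qquad\|\beta G_0\|\le q<1, \tag{3.1}$$

*where $G_0$ is a positive operator on $\mathcal Y$, $0\le e\in\mathcal Y$, and $\rho_0\le\rho\le1$ for a constant $\rho_0>0$. Then the ($\mathcal H$) conditions hold with $\psi(Gf)=\langle\rho,f\rangle$ and*
$$M=\|\beta\|_\infty\|G\|,\qquad\kappa=(1-q)\rho_0,\qquad S=1+M/\rho_0,\qquad C=S/(1-q).$$
*Here operator norms are taken on $\mathcal Y$.*

*Proof.* The map $F$ is Lipschitz, and ($\mathcal H_1$) is clear. By convexity, the quantity
$$\phi(t,v)-\phi(t,x)-V_{y,x}\,(v-x)$$
is nonnegative unless $v(t)$ lies between $x(t)$ and $y(t)$. In that case it is at least $-\beta(t)|y(t)-x(t)|$. This proves ($\mathcal H_2$).

Let $B=[y,x;F]$, $Q=V_{y,x}-a$ and $P=QG_0$. Then $0\le Q\le\beta$, the operator $P$ is positive with $\|P\|\le q$, and

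$$BGf=-(I-P)f+\langle\rho,f\rangle\,Qe. \tag{3.2}$$

For $f\ge0$ we have $\langle\rho,f\rangle e\le Gf$, and hence $\|Qe\|\le M/\rho_0$. Define
$$w_B=(1-q)\sum_{j\ge0}(P^*)^j\rho,\qquad s_B=\langle w_B,Qe\rangle-(1-q).$$
Then $\kappa\le w_B\le1$ and $\langle w_B,(I-P)f\rangle=(1-q)\langle\rho,f\rangle$. So (3.2) gives ($\mathcal H_3$). It also gives
$$(1-q)\|f\|\le\|BGf\|+\|Qe\|\,|\langle\rho,f\rangle|,$$
which implies the inequality in ($\mathcal H_4$).

If $s_B\ne0$ and $Bu=0$, then $\psi(u)=0$, and so $u=0$. By (3.2), $BG$ is a rank-one perturbation of an invertible operator. Being injective, it is invertible. ∎

We now turn to (1.3). Put $\tau(t)=\min\{t,1-t\}$. Let $\mathcal Y=L^1(\tau\,dt)$, and let $\mathcal X$ consist of the continuous functions that vanish at $0$ and $1$ and have $x''\in\mathcal Y$. We use the equivalent norms fixed in the proof below. Set
$$F(x)=x''+\phi(\cdot,x),\qquad[y,x;F]u=u''+V_{y,x}u.$$
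As in the introduction, $\nu(x)$ is the first Dirichlet eigenvalue of $-F'(x)$. We assume that, for some $p\in(0,1)$,

$$\text{the first Dirichlet eigenvalue of }-d^2/dt^2-b\text{ is positive on }(0,p)\text{ and on }(p,1). \tag{3.3}$$

This holds whenever the second eigenvalue on $(0,1)$ is positive: take for $p$ the interior zero of the second eigenfunction. In particular, it holds with $p=1/2$ for every constant $b<4\pi^2$.

**Theorem 3.2.** *Let $\phi\in\mathcal K(a,b)$ and suppose that (3.3) holds. Then the ($\mathcal H$) conditions hold, with constants depending only on $a,b,p$. The functional $\psi(x)$ is a positive multiple of $x(p)$, and $s(x)$ has the sign of $-\nu(x)$. Consequently:*

(a) *If (1.3) has a solution, Newton's method converges to a solution from every $x_0\in\mathcal X$ with $\nu(x_0)\neq0$. The convergence holds in $\mathcal X$, hence uniformly, and (2.7) and (2.8) are satisfied.*

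(b) *If (1.3) has exactly two solutions, their convergence domains for Newton's method are exactly $\{\nu>0\}$ and $\{\nu<0\}$.*

(c) *Let $z$ be a strict supersolution, for example the midpoint of the two solutions in* (b). *There is $c_0=c_0(a,b,p)>0$ such that (1.2) converges whenever $B_0$ is invertible and*
$$(1-\lambda)\big(c+\eta+\|x_0-z\|\big)\le c_0\|F(z)\|.$$
*The limit is $x_-^\star$ if the first eigenvalue of $-B_0$ is positive, and $x^\star_+$ if it is negative.*

*Proof.* We may decrease $a$ so that $a<0$. Fix $\epsilon>0$ smaller than both eigenvalues in (3.3). Let $\omega$ solve
$$\omega''+(b+\epsilon)\omega=0\ \text{ on }(0,p)\cup(p,1),\qquad\omega(0)=\omega(1)=0,\quad\omega(p)=1.$$
By Sturm's theory, $\omega$ is positive on $(0,1)$ and has simple zeros at the endpoints. Thus $\omega/\tau$ lies between two positive constants. We take $dm=\omega\,dt$.

Let $G$ be the Dirichlet Green operator of $-d^2/dt^2-a$ on $(0,1)$. Its kernel satisfies $0\le G(t,r)\le\tau(r)$. So $G$ maps $\mathcal Y$ boundedly into $C[0,1]$, and $G\mathcal Y=\mathcal X$. We norm $\mathcal X$ as in Lemma 3.1.

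Let $G_0$ be the Dirichlet Green operator of the same expression on $(0,p)\cup(p,1)$. Its kernel is symmetric and nonnegative, and
$$G(t,r)=G_0(t,r)+\frac{G(t,p)\,G(p,r)}{G(p,p)}.$$
The function $G(p,\cdot)/\omega$ lies between two positive constants. Let $\rho$ be the multiple of it whose supremum is $1$. We obtain the decomposition in (3.1), and $\psi(x)$ is a positive multiple of $x(p)$.

Put $q=\|\beta\|_\infty/(\|\beta\|_\infty+\epsilon)$. On both subintervals,
$$(-d^2/dt^2-a)(q\omega)=q(\beta+\epsilon)\omega\ge\beta\omega.$$
The maximum principle gives $G_0(\beta\omega)\le q\omega$. By symmetry of the kernel,
$$\|\beta G_0f\|\le\int_0^1|f|\,G_0(\beta\omega)\,dt\le q\|f\|.$$
Hence Lemma 3.1 applies.

Let $\chi>0$ be the first eigenfunction of $-B$, with eigenvalue $\nu$. Then $s_B\psi(\chi)=-\nu\langle w_B,\chi\rangle$ and $\psi(\chi)>0$. So $s_B$ has the sign of $-\nu$. Statements (a)–(c) now follow from Lemma 2.3 and Theorems 2.4 and 2.5. ∎

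**Remark 3.3.** The rate in (2.8) is the same for all $\phi\in\mathcal K(a,b)$. In particular, it does not deteriorate when the two solutions merge.

If $\nu(x)<0$, the kernel of $F'(x)^{-1}$ is positive at $(p,t)$, by ($\mathcal H_3$). At $(t,t)$ it equals $-t+o(t)$ as $t\to0$. So neither $F'(x)^{-1}$ nor its negative preserves order.

Next we consider the scheme used in [3]. With $J\ge2$, $h=1/(J+1)$, $t_i=ih$ and $u_0=u_{J+1}=0$, it reads

$$h^{-2}(u_{i-1}-2u_i+u_{i+1})+\phi(t_i,u_i)=0,\qquad1\le i\le J. \tag{3.4}$$

**Theorem 3.4.** *Let $\phi\in\mathcal K(a,b)$, where the constant $b$ is smaller than the second discrete eigenvalue $4h^{-2}\sin^2(\pi h)$. Then statements* (a)–(c) *of Theorem 3.2 hold for (3.4), with constants depending only on $a,b,h$. For fixed $a$ and $b<4\pi^2$, the constants can be chosen independent of all sufficiently small $h$.*

*Proof.* Again let $a<0$. Choose $k\in(0,2\pi)$ such that $k_h^2:=4h^{-2}\sin^2(kh/2)>b$. Put $\omega_i=\sin(k\tau(t_i))$ and $m(\{t_i\})=h\omega_i$. Let
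$$L=h^{-2}\operatorname{tridiag}(-1,2,-1)-aI,\qquad G=L^{-1}.$$
Let $v$ be the indicator vector of the middle node if $J$ is odd, and of the two middle nodes if $J$ is even.

For odd $J$, let $L_0$ be $L$ with its middle row and column deleted, and let $G_0$ be $L_0^{-1}$ extended by zeros. For even $J$, let $L_0=L+h^{-2}vv^{\mathsf T}$ and $G_0=L_0^{-1}$. In both cases $L_0$ is positive definite with nonpositive off-diagonal entries, so $G_0\ge0$. In both cases $G-G_0$ is a positive multiple of $(Gv)(Gv)^{\mathsf T}$.

We have $L_0\omega\ge(k_h^2-a)\omega$ on the nodes where $L_0$ acts. Indeed, equality holds except at the two nodes next to $1/2$. There the excess is $h^{-2}\sin(k/2)$ for odd $J$, and $2h^{-2}\sin(k/2)\cos(kh/2)$ for even $J$. Thus (3.1) holds with $q=(b-a)/(k_h^2-a)$ and with $\rho$ proportional to $Gv/\omega$. The functional $\psi(u)$ is a positive multiple of $v^{\mathsf T}u$, and the sign of $s_B$ is found as before.

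For $b<4\pi^2$, one value of $k$ serves for all small $h$, and $q$ stays away from $1$. The vector $Gv$ is proportional to $\sinh(\alpha_h\tau(t_i))$ for some $0<\alpha_h\le\sqrt{-a}$, so $\rho_0$ stays away from $0$. Finally, $|(Gf)_i|\le h\sum_j\tau(t_j)|f_j|$, so $\|G\|$ stays bounded. ∎

Now let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Let $\nu_1<\nu_2$ be the first two Dirichlet eigenvalues of $-\Delta$, and let $\varphi_1>0$ be the first eigenfunction, normalized in $L^2$. By Davies and Simon [11], the Dirichlet heat kernel at time $1$ is bounded below by a positive multiple of $\varphi_1(t)\varphi_1(r)$. Fix $a<\nu_1$. Using the semigroup property and integrating over times at least $1$, we see that the kernel of $G=(-\Delta-a)^{-1}$ satisfies

$$G(t,r)\ge\gamma\,\varphi_1(t)\varphi_1(r)\qquad\text{for some }\gamma=\gamma(\Omega,a)>0. \tag{3.5}$$

**Theorem 3.5.** *Let $\phi\in\mathcal K(a,b)$, where the constant $b$ satisfies*

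$$(b-a)\Big(\frac1{\nu_1-a}-\gamma\Big)<1. \tag{3.6}$$

*Then the ($\mathcal H$) conditions hold for the Dirichlet problem $\Delta x+\phi(t,x)=0$, with $\mathcal Y=L^1(\varphi_1dt)$ and $\mathcal X=G\mathcal Y$. Statements* (a)–(c) *of Theorem 3.2 hold, with convergence understood in $\mathcal X$ and with constants depending only on $\Omega,a,b$.*

*Proof.* Take $\rho=1$, $e=\gamma\varphi_1$ and $G_0(t,r)=G(t,r)-\gamma\varphi_1(t)\varphi_1(r)$. This kernel is symmetric and, by (3.5), nonnegative. Moreover,
$$G_0\varphi_1=\big((\nu_1-a)^{-1}-\gamma\big)\varphi_1.$$
Hence $\|\beta G_0\|$ is at most the left side of (3.6), and Lemma 3.1 applies. Here $\psi(x)=(\nu_1-a)\int_\Omega\varphi_1x\,dt$, so the sign of $s_B$ is found as before. ∎

Condition (3.6) always admits some $b>\nu_1$, and hence problems with two solutions. Example 4 shows that it cannot be replaced by $b<\nu_2$.

## 4. EXAMPLES

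### 4.1. Example 1: both solutions for $\phi=e^x$

The exponential has unbounded slope, but it can be truncated above both solutions. For $\alpha>1/\sqrt2$, define $\sigma>0$ by $\cosh\sigma=\sqrt2\,\alpha$, and put
$$W_\alpha(t)=\log\frac{2\alpha^2}{\cosh^2(\alpha\tau(t)-\sigma)}.$$
On $[0,1/2]$ this function solves $W''+e^W=0$, with $W(0)=0$ and $W'(0)=\sqrt{4\alpha^2-2}$. The two solutions of (1.3) correspond to $\sigma=\alpha/2$, that is, to $\alpha_1\approx0.759$ and $\alpha_2\approx5.469$. Their maxima are approximately $0.14$ and $4.09$.

Let $\alpha_1\le\alpha\le6.5$. Then $r=\alpha\tau-\sigma$ stays in $[-3,0.35]$. Indeed, $\sigma$ is increasing and concave in $\alpha$, and $2.90<\sigma(6.5)<2.91$. On this range the function $1-(r+2)\tanh r$ is positive, and it solves $u''+e^{W_\alpha}u=0$ on each half interval. Hence $b=e^{W_\alpha}$ satisfies (3.3) with $p=1/2$. Also $\partial_\alpha W_\alpha>0$ on $(0,1)$, by Sturm's separation theorem. Both solutions therefore lie below $W=W_{6.5}$.

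Define $\tilde\phi(t,x)=e^x$ for $x\le W(t)$, and continue it by its tangent line for $x>W(t)$. Then $\tilde\phi\in\mathcal K(0,e^W)$. The midpoint of the two solutions is a strict supersolution, so by Lemma 2.3 the truncated problem has no other solutions. By Theorem 3.2, Newton's method for $\tilde\phi$ converges to the large solution from every $x_0$ with $\nu(x_0)<0$, and to the small one from every $x_0$ with $\nu(x_0)>0$. Here $\nu$ is computed with $\tilde\phi$. Part (c) applies as well.

For the original equation we obtain the following criterion:

*If $x_0\le W$, $\nu(x_0)<0$ and $x_1(1/2)\le W(1/2)\approx4.32$, then Newton's method for $x''+e^x=0$ converges to the large solution.*

To see this, consider the iterates for $\tilde\phi$. By Theorem 2.4, $x_{n+1}(1/2)\le W(1/2)$ for all $n\ge0$. By convexity, $u=W-x_{n+1}$ satisfies $u''+\tilde\phi_x(t,x_n)u\le0$ on each half interval. The maximum principle holds there by (3.3), so $u\ge0$. The truncation is therefore never used.

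### 4.2. Example 2: the order $1/(1-\lambda)$ is optimal

On $\mathbb R^2$ with the $\ell^1$ norm, let
$$F(v,u)=\big(u+|v|,\ \ v-2-\min\{u,5u\}\big).$$
Up to a constant factor, this is a system of the form (3.4) with $J=2$. Its divided differences are
$$B=\begin{pmatrix}\alpha&1\\1&-\sigma\end{pmatrix},\qquad-1\le\alpha\le1,\quad1\le\sigma\le5.$$
The ($\mathcal H$) conditions hold with $\psi(v,u)=v$, $w_B=(1,1/\sigma)$ and $s_B=\alpha+1/\sigma$. The constants are $M=4$, $\kappa=1/5$ and $S=C=2$. The origin is a strict supersolution, so Newton's method converges from every noncritical point.

*For every $\lambda\in[1/2,1)$, method (1.2) has a cycle of period three with $(1-\lambda)\Lambda<36$.*

Put $\mu=1-\lambda$. For $r\in[1/2,3/4)$, let
$$\epsilon=\frac{\mu r}{1-\mu r}<\frac35,\qquad A=\frac{2(1+\epsilon)}{1-\epsilon}\in(2,8),\qquad x_{-1}=(1,-1),\qquad x_0=(-\epsilon,\epsilon).$$
The first step has $\alpha=1-2r$ and $\sigma=5-4r$. It gives
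$$x_1=\big(2+\epsilon+(5-4r)U,\ \ \epsilon+U\big),\qquad U=\frac{2r-1-2\epsilon(1-r)}{(3-4r)(1-r)}.$$
We have $U=-2\epsilon$ at $r=1/2$, and $U\to+\infty$ as $r\uparrow3/4$. So we may choose $r$ such that $\mu(1+\epsilon+U)=A$. Then $2<U<8/\mu$.

Both coordinates of $x_1$ and of $y_1$ are positive. Hence $x_2$ solves $u+v=0$, $v-2-u=0$, which gives $x_2=x_{-1}$.

The first coordinate of $y_2$ is positive, and the second equals $A-1$. The next step therefore has $\alpha=1$ and $\sigma=1+4/A$. It gives $x_3=(v,-v)$ with
$$v=\frac{\sigma-3}{\sigma+1}=\frac{2-A}{2+A}=-\epsilon.$$
Thus $x_3=x_0$. Finally, with $z=0$ we have $\Lambda\le4+6\epsilon+4U$, so $\mu\Lambda<36$.

Hence the factor $1-\lambda$ in (2.11) cannot be replaced by any quantity that is $o(1-\lambda)$.

### 4.3. Example 3: the bound $4\pi^2$ cannot be raised

Let $v=\sin2\pi t$ and, for small $\epsilon>0$, let
$$\phi(t,x)=\max\{4\pi^2x+\epsilon|x|+\epsilon|v(t)|,\ -100\}.$$
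Then $\phi\in\mathcal K(0,4\pi^2+\epsilon)$. The function $-\sin\pi t$ is a strict supersolution, and $-50t(1-t)$ is a subsolution below it. So (1.3) is solvable.

For $x\ge-2$, the Newton iterate $\mathcal N(x)$ is the solution of
$$u''+(4\pi^2+\epsilon\operatorname{sgn}x)\,u=-\epsilon|v|,\qquad u(0)=u(1)=0,$$
where $\operatorname{sgn}0=1$. Put $g(q)=\tan(\sqrt q/2)/\sqrt q$. The operators $F'(\pm v)$ are singular if and only if
$$g(4\pi^2+\epsilon)+g(4\pi^2-\epsilon)=0.$$
Since $g(4\pi^2)=0$ and $g''(4\pi^2)=-3/(128\pi^4)\neq0$, they are invertible for small $\epsilon$. Substitution shows that $\mathcal N(\pm v)=\mp v$.

Let $\|x-v\|_\infty\le r$. Then $\operatorname{sgn}x$ and $\operatorname{sgn}v$ differ only on $\{|v|\le r\}$, a set of measure $O(r)$. Hence $F'(x)^{-1}$ is uniformly bounded for small $r$. Moreover,
$$F'(x)\big(\mathcal N(x)+v\big)=\epsilon\,(v\operatorname{sgn}x-|v|)$$
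has norm $O(r^2)$. The same argument applies near $-v$.

Thus $\{v,-v\}$ is an attracting cycle, and Newton's method fails on an open set of starting functions.

### 4.4. Example 4: the condition $b<\nu_2$ does not suffice in dimension three

We transfer to the unit ball $\Omega\subset\mathbb R^3$ a cycling example for active-set methods due to Curtis, Han and Robinson [10]. Let
$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad g=(2,1,-3).$$
The matrix $H$ is positive definite. The eigenspace $E$ of $\nu_2$ has an orthonormal basis $\chi_j(t)=f(|t|)\,t_j/|t|$, $j=1,2,3$. The range of $\chi=(\chi_1,\chi_2,\chi_3)$ contains a neighbourhood of $0$. We can therefore find small $\alpha,\delta>0$ and distinct points $p_1,p_2,p_3\in\Omega$ such that the vectors $\chi(p_i)$ have Gram matrix $\alpha H-\delta I$.

For $A\subset\{1,2,3\}$, let $u_A$ minimize
$$\|u\|_{L^2}^2+\delta^{-1}\sum_{i\in A}(u(p_i)-g_i)^2$$
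over $E$. Put $\xi=H_{AA}^{-1}g_A$. The normal equations show that $g_i-u_A(p_i)$ equals $\delta\xi_i/\alpha$ for $i\in A$, and $g_i-H_{iA}\xi$ for $i\notin A$. This gives the following table.

| $A$ | $\xi$ | $g_i-H_{iA}\xi$ for $i\notin A$ | $\{i:u_A(p_i)<g_i\}$ |
|---|---|---|---|
| $\emptyset$ | none | $2,\ 1,\ -3$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13/11,\,-6/11)$ | $2/11$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1/3,\,-2/3)$ | $-2/3$ | $\emptyset$ |

Take small disjoint closed balls $D_i\subset\Omega$ about the $p_i$, and set $k_i=\mathbf 1_{D_i}/(\delta|D_i|)$. Let $\tilde u_A$ minimize $\|u\|_{L^2}^2+\sum_{i\in A}\int k_i(u-g_i)^2$ over $E$. If the balls are small enough, $g_i-\tilde u_A$ has the strict sign given by the table throughout $D_i$. Define
$$\phi(t,x)=\max\Big\{(\nu_2-\epsilon)x+\epsilon\sum_ik_i(t)(g_i-x)^+,\ -R\Big\}.$$
Here $\epsilon>0$ is small. The number $R$ is so large that the truncation is inactive near the functions $\tilde u_A$ and $-\varphi_1$. Then $\phi\in\mathcal K(0,\nu_2-\epsilon)$. The function $-\varphi_1$ is a strict supersolution, and for large $R$ it lies above the subsolution $-R(-\Delta)^{-1}1$. So the problem is solvable.

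Suppose that the truncation is inactive at $x$, that $x<g_i$ on $D_i$ for $i\in A$, and that $x>g_i$ on $D_i$ for $i\notin A$. The Newton iterate of $x$ then solves
$$(\Delta+\nu_2)u=\epsilon\Big(u+\sum_{i\in A}k_i(u-g_i)\Big),\qquad u|_{\partial\Omega}=0.$$
For small $\epsilon$ the potential lies in a compact subset of $(\nu_1,\nu_2)$, so the solution $u^\epsilon_A$ exists and is unique.

Write $u_A^\epsilon=u^E+u^\perp$, with $u^E\in E$ and $u^\perp\perp E$. Projecting the equation on $E^\perp$ and on $E$ gives
$$\|u^\perp\|_{H^2}=O\big(\epsilon(1+\|u^\epsilon_A\|_{L^2})\big),\qquad u^E=\tilde u_A+O(\|u^\perp\|_{L^2}).$$
Hence $u_A^\epsilon\to\tilde u_A$ in $H^2$, and so uniformly, as $\epsilon\to0$. For small $\epsilon$, Newton's method therefore has the cycle
$$u^\epsilon_\emptyset\mapsto u^\epsilon_{\{1,2\}}\mapsto u^\epsilon_{\{1,3\}}\mapsto u^\epsilon_\emptyset.$$
Every function uniformly close to this cycle is mapped onto it in one step.

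## 5. CONCLUSION

For convex conservative problems with exactly two solutions and with bounded slopes below the second eigenvalue, the convergence domains of Newton's method are exactly the two sides of the critical set. Under the same hypotheses, secant-like methods converge for initial data up to the order $1/(1-\lambda)$. The bound $4\pi^2$ cannot be raised, and the order in $\lambda$ is optimal under the ($\mathcal H$) conditions. In higher dimensions the results hold in the range (3.6), and they can fail below $\nu_2$ in a three-dimensional ball. We have not determined the largest admissible range of slopes for a given domain of dimension at least two.
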